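# How Much 3D-Printing Is Enough? Order-Optimal Backup Capacity for Multi-Tier Supply Networks under Independent Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract. Problem definition:** He, Gupta and Vyas (2025) study 3D printing (3DP) as a flexible backup for a single tier of suppliers, and leave assembly networks open. We ask how much 3DP capacity a multi-tier network needs when assembly, multi-sourcing and shared upstream suppliers occur in arbitrary patterns. Disruptions are independent and all-or-nothing, sources are uncapacitated, and one unit of 3DP capacity replaces any one disrupted supplier. **Methodology/results:** Consider a network with $T$ tiers, $n$ nodes and at most $m\ge2$ sources per item, which operates with probability $R$ without backup. We prove that capacity $O(\kappa\log\frac{2}{R\varepsilon})$ raises this probability to $1-\varepsilon$. Here $\kappa$ may be taken to be $m^T/\log m^T$ or, for fixed $T$, $(\log n)^{2T-1}/\log\log n$. Both orders, including their denominators, are optimal in the worst case over stated ranges of $R$ and $\varepsilon$. The upper bounds follow from a new isoperimetric inequality for product measures, in which exposure to single points of failure takes the place of dimension. A simple real-time policy loses only the denominator, provided it has one random operating state and inspects suppliers in random order. **Managerial implications:** In this model, a network with boundedly many tiers that operates even a fixed small fraction of the time can be made highly reliable with polylogarithmic flexible capacity, whatever its topology. The same goal can require order $n/\log n$ dedicated backups.

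**Key words:** 3D-printing, Supply network resilience, Flexibility, Concentration of measure, Bounded-depth circuits

## 1. Introduction

A dedicated backup must be attached to a supplier before anyone knows whether that supplier will fail. A printer can be assigned afterwards. He et al. (2025) model this trade-off for a firm with one supplier per product. In their case study, a small amount of 3DP capacity sharply reduces large shortfalls. They relate this finding to the principle that a little flexibility is enough, and close by asking about assembly networks and where in them 3DP is most valuable.

Networks change the nature of the capacity question. In a single tier, the load on the printer is a sum of shortfalls, and the right capacity is a quantile of that sum. In a network, one missing component can stop the firm, while many other disruptions are absorbed by alternative sources. Those alternatives may in turn depend on the same upstream plant. The load is now the optimal value of a combinatorial problem: the smallest number of disrupted suppliers that must be replaced to restore production.

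Suppose a network with $n$ nodes operates half of the time, and the firm wants it to operate 99% of the time. Replacing every disrupted supplier can take capacity of order $n$. Classical concentration of measure shows that order $\sqrt n$ suffices under independent disruptions, and this cannot be improved for general systems. We show that, for networks with a fixed number $T$ of tiers and independent disruptions, the worst-case capacity for any fixed, sufficiently high service level is

$$\Theta\!\left(\frac{(\log n)^{2T-1}}{\log\log n}\right).$$

If instead each item has at most $m$ sources, the worst case is $\Theta(m^T/\log m^T)$, with no dependence on $n$.

Both bounds come from one principle. In a state where the firm operates, list the suppliers whose individual failure would stop it, and add up their disruption probabilities. We call this sum the *exposure*. It is found by testing one failure at a time, yet its tail controls the capacity needed against any number of simultaneous failures. If exposure has an exponential tail at scale $\lambda$, then the load on the printer has an exponential tail at the smaller scale $\lambda/\log\lambda$.

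The paper makes four contributions. The first three assume independent disruptions.

- In Section 3.1, we prove the exposure inequality for every system with binary components, and derive the two capacity bounds from it.
- In Section 3.2, we construct networks that match both bounds up to constants. For a fixed number of tiers and disruption probabilities at most $1/2$, we also characterize when polylogarithmic capacity is enough.
- In Section 4, we give a real-time policy that starts from a random operating state. We compute exactly how often it prints each supplier's output.
- In Section 5, we extend the upper bounds to lost-sales targets, common shocks, unprintable parts, and dependence measured by relative entropy.

### 1.1. Additional Related Literature

The value of limited flexibility is well established in manufacturing (Jordan and Graves 1995) and queueing (Tsitsiklis and Xu 2013). Saghafian and Van Oyen (2016) study it for backup supply. These works do not treat multi-tier assembly. Our network model follows the production logic of Elliott et al. (2022), who study the fragility of symmetric random networks. We allow an arbitrary topology and add recourse. Exposure is a probabilistic relative of the single-site stress tests of Simchi-Levi et al. (2015).

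Mathematically, we bound the Hamming distance from a random point to a set of probability $R$. In dimension $N$, this distance is at least $K$ with probability at most $e^{-K^2/N}/R$ (see Talagrand 1995). Tiered networks are bounded-depth circuits, and weaker versions of our upper bounds can be assembled from known tools:

- A monotone coupling bounds the mean distance by total influence divided by $R$. Boppana (1997) bounds that influence for fair bits.
- For fair bits, switching lemmas combined with reverse hypercontractivity (Mossel et al. 2006) give exponential tails at scale $(\log n)^{2T-1}$.
- For constant $R$, the inequality of van den Berg and Kesten (1985) gives exponential tails at scale $m^T$.

Each of these routes misses the true order by an unbounded factor. To our knowledge, Theorem 1 and the matching orders in Theorems 2 and 3 are new, also as statements about circuits.

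Several ingredients are borrowed. Our exposure estimates adapt the coding lemma of Paturi et al. (1999) and the observation of Gopalan et al. (2016) that switching lemmas give tail bounds on sensitivity. We use the switching theorem of Harsha et al. (2023) and a standard covariance interpolation (Bobkov et al. 2001). The lower-bound networks use the random amplification constructions of Ajtai (1983), O'Donnell and Wimmer (2007) and Amano (2009). Etesami et al. (2020) give online algorithms for reaching a general set with order $\sqrt N$ changes.

## 2. Model Setup

A *$T$-tier network* consists of items and suppliers, each assigned to a tier in $\{1,\dots,T\}$. Each item has a nonempty set of suppliers in its own tier. Each supplier in tier $t<T$ needs a possibly empty set of items from tier $t+1$, and tier-$T$ suppliers need nothing. A supplier may serve many items, and an item may feed many suppliers. There are $N$ suppliers and $n$ nodes in total, counting both items and suppliers.

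A state is a vector $x\in\{0,1\}^N$, where $x_i=1$ means that supplier $i$ is up. Production follows three rules:

1. A supplier *delivers* if it is up and every item it needs is available.
2. An item is *available* if at least one of its suppliers delivers.
3. The firm *operates* if every tier-1 item is available.

Let $W$ be the set of operating states. It is increasing: turning a supplier on never stops the firm.

**ASSUMPTION 1 (Independent Disruptions).** *The state $X$ has a product law $\mu=\prod_i\mu_i$, with $\mathbb P(X_i=0)=p_i<1$.*

We maintain Assumption 1 until Section 5.2. Suppliers with $p_i=0$ are constants, so we drop their coordinates and take $p_i\in(0,1)$. The *unaided reliability* is $R=\mu(W)$.

The firm has two backup options. A *dedicated backup* for supplier $i$ is bought in advance and fixes $x_i=1$. With *3DP capacity* $K$, the firm observes $X$ and then replaces up to $K$ disrupted suppliers, setting their coordinates to 1. The load on the printer is therefore

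$$d(x)\equiv\min_{y\in W}\,|\{i:x_i\ne y_i\}|,$$

and the capacity required for service level $1-\varepsilon$, where $\varepsilon\in(0,1)$, is

$$K_\varepsilon\equiv\min\{K\in\mathbb Z_+:\ \mathbb P(d(X)>K)\le\varepsilon\}.$$

### 2.1. Exposure

Write $x^i$ for $x$ with coordinate $i$ flipped. Let $\alpha_i(x)=\mu_i(1-x_i)$ be the probability that a fresh draw of that coordinate differs from $x_i$. For any nonempty $W\subseteq\{0,1\}^N$, define the *exposure*

$$S(x)\equiv\mathbb I\{x\in W\}\sum_{i=1}^N\alpha_i(x)\,\mathbb I\{x^i\notin W\}.\tag{1}$$

When $W$ is increasing, this is the sum of $p_i$ over the single points of failure in state $x$. We call $\lambda\ge1$ an *exposure scale* if

$$\mathbb E\,e^{S(X)/\lambda}\le2.\tag{2}$$

Any number larger than an exposure scale is also an exposure scale. All logarithms are natural.

### 2.2. Additional Model Discussion

The printer replaces a supplier's own production step, and that supplier's inputs are still needed. Thus the firm cannot bypass its network by printing a finished assembly. If suppliers require different amounts of printer time, our upper bounds hold with the largest amount as the unit.

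The structure in He et al. (2025) is one tier with one source per item. For fixed first-stage orders, a supplier counts as down when its delivery falls short of demand. We take the orders, and hence the $p_i$, as given. We study the capacity needed for a service level and do not solve their cost-minimization problem.

The assumption that one delivering source suffices for an item matters. If the firm instead needs at least $(1-p)N$ of $N$ suppliers, each down with probability $p$, then $R\approx1/2$ and $K_{0.01}$ has order $\sqrt N$.

## 3. Properties of the Required 3DP Capacity

All proofs are in Appendix A. We have not optimized constants.

### 3.1. Upper Bounds

Our main technical result uses no network structure and no monotonicity.

**THEOREM 1 (Exposure Controls Capacity).** *Let $W\subseteq\{0,1\}^N$ have probability $R>0$ under a product measure, and let $\lambda\ge21$ be an exposure scale. Then, for all $K\ge0$,*

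$$\mathbb P(d(X)\ge K)\le\frac5R\exp\!\left(-\frac{K\log\lambda}{175\,\lambda}\right).$$

The factor $\log\lambda$ is the delicate part. We score each state by the negative logarithm of the probability that a small random perturbation puts it in $W$. The logarithm of this score has an aggregate one-sided gradient of order $\lambda$. Moreover, states with a score of order $\sqrt\lambda$ are still cheap to repair. We can therefore replace the sharp boundary of $W$ by a gradual one, spread over order $\log\lambda$ doublings of the score. This divides the gradient by $\log\lambda$.

To apply Theorem 1, we need exposure scales for tiered networks.

**PROPOSITION 1 (Exposure in Tiered Networks).** *Consider a $T$-tier network with arbitrary disruption probabilities.*

*(i) If each item has at most $m$ suppliers, then $m^T$ is an exposure scale.*

*(ii) If the network has at most $n$ nodes, where $n\ge16$, then $C_T(\log n)^{2T-1}$ is an exposure scale. The constant $C_T$ depends only on $T$.*

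*Both statements remain true after fixing the states of some suppliers, provided $W$ remains nonempty.*

Combining the two results gives the capacity bounds.

**THEOREM 2 (Sufficient Capacity).** *Consider a $T$-tier network with unaided reliability at least $R$.*

*(i) If each item has at most $m$ suppliers, where $m\ge2$, then for an absolute constant $C$,*

$$K_\varepsilon\le C\,\frac{m^T}{\log m^T}\,\log\frac2{R\varepsilon}.$$

*(ii) If the network has at most $n$ nodes, where $n\ge16$, then for a constant $C_T'$ depending only on $T$,*

$$K_\varepsilon\le C_T'\,\frac{(\log n)^{2T-1}}{\log\log n}\,\log\frac2{R\varepsilon}.$$

The expected number of disrupted suppliers appears in neither bound, and it may be proportional to $n$. The disruption probabilities matter only through $\log(1/R)$.

### 3.2. Lower Bounds

The next theorem shows that the logarithmic denominators are exactly right.

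**THEOREM 3 (Both Orders Are Optimal).** *Fix $p\in(0,1)$. There is an $\varepsilon_0=\varepsilon_0(p)>0$ with the following properties.*

*(i) Let $w=m^T$ be sufficiently large in terms of $p$. Let $e^{-w}\le R\le1/2$ and $e^{-w}\le\varepsilon\le\varepsilon_0$. Some $T$-tier network with at most $m$ suppliers per item, all $p_i\in\{0,p\}$, and unaided reliability at least $R$ satisfies*

$$K_\varepsilon\ge c_p\,\frac{m^T}{\log m^T}\,\log\frac1{R\varepsilon}.$$

*(ii) Let $n$ be sufficiently large in terms of $p$ and $T$. Let $1/n\le R\le1/2$ and $1/n\le\varepsilon\le\varepsilon_0$. Some $T$-tier network with at most $n$ nodes, all $p_i=p$, and unaided reliability at least $R$ satisfies*

$$K_\varepsilon\ge c_{p,T}\,\frac{(\log n)^{2T-1}}{\log\log n}\,\log\frac1{R\varepsilon}.$$

*Here $c_p$ and $c_{p,T}$ are positive and depend only on their subscripts.*

Part (i) and Proposition 1 also show that the scale $\lambda/\log\lambda$ in Theorem 1 is optimal. In the extremal networks, many items draw on a small shared pool of upstream suppliers.

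These are worst-case statements. A cruder converse holds for every network.

**PROPOSITION 2 (Necessary Capacity).** *If all $p_i\le1/2$ and $\varepsilon\le1/2$, then*

$$K_\varepsilon\ge\frac{\log(1/(2R))}{\log(2N+2)}.$$

Fix $T$ and $\varepsilon\le1/2$, and suppose all $p_i\le1/2$. Theorem 2 and Proposition 2 then give a necessary and sufficient condition: **the required capacity is polylogarithmic in $n$ if and only if $\log(1/R)$ is.** For example, $N$ single-sourced products with a fixed disruption probability have $\log(1/R)$ of order $N$, and they need linear capacity.

No comparable guarantee holds for dedicated backups.

**PROPOSITION 3 (Dedicated Backups).** *For every fixed $p\in(0,1)$, there are arbitrarily large one-tier networks with all $p_i=p$ and $R\ge1/2$ in which a 90% service level requires $\Omega(n/\log n)$ dedicated backups.*

## 4. Operating the Printer in Real Time

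Computing $d(x)$ is a hitting-set problem even with one tier. The following policy avoids that computation. It starts from a remembered state in which the firm operated, and moves toward today's state one supplier at a time. Let $\nu=\mu(\cdot\mid W)$.

---

**Algorithm 1** Sweep Policy

**Require:** A reference state $Y\sim\nu$, independent of today's state $X$.

1. Set $Z\leftarrow Y$, and draw an independent, uniformly random order of the suppliers.
2. For each supplier $i$ in that order, observe $X_i$.
   - If setting $Z_i\leftarrow X_i$ keeps $Z$ in $W$, do so.
   - Otherwise, keep $Z_i=1$ and assign one unit of 3DP capacity to supplier $i$.
3. Return $Z$.

---

The policy evaluates the network $N$ times and never revises a printing decision. The reference state can be obtained from $1/R$ simulated states on average, which is practical when $R$ is not too small.

Let $I_i$ be the *Birnbaum importance* of supplier $i$ (Birnbaum 1969). This is the probability under $\mu$ that the firm would operate with $i$ up and would not operate with $i$ down.

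**THEOREM 4 (Performance of the Sweep Policy).** *Let $W$ be increasing with exposure scale $\lambda$. Run Algorithm 1 without a capacity limit.*

*(i) The state after printing is $Z$. It always lies in $W$ and has law $\nu$.*

*(ii) Supplier $i$ is replaced with probability exactly $p_i(1-p_i)I_i/R$. The expected total load is $\mathbb E_\nu S\le\lambda\log(2/R)$.*

*(iii) The load is at least $K$ with probability at most $(6/R)\,e^{-K/(16\lambda)}$.*

By part (iii), capacity $16\lambda\log\frac6{R\varepsilon}$ suffices in real time. For fixed $T$, this is within a factor $O(\log\log n)$ of the worst-case order in Theorem 3(ii), where the firm sees all disruptions first.

Part (ii) says where in the network this policy uses the printer. If only the suppliers in a set $\mathcal A$ are qualified for printing, a union bound shows that the service level drops by at most $\sum_{i\notin\mathcal A}p_i(1-p_i)I_i/R$. Ranking suppliers by this index thus gives a qualification list with a guarantee, although the list need not be optimal.

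## 5. Lost Sales and Correlated Disruptions

In this section, $\lambda$ denotes either bound from Proposition 1, increased to 21 if necessary. We write $\kappa=175\lambda/\log\lambda$.

### 5.1. Lost-Sales Targets

A firm with many products may almost never have all of them available, so $R$ can be tiny. Such a firm would set a target on lost sales. Regard the tier-1 items as products with stock-out costs $v_k\ge0$, and let $V(x)$ be the total cost of those unavailable in state $x$.

**COROLLARY 1 (Matching a Good Day).** *Suppose $\mathbb P(V(X)\le\bar v)\ge R_0>0$ for some $\bar v>0$. For every $\eta>0$, capacity*

$$K=16\lambda\left(1+\frac1\eta\right)\log\frac{12}{R_0\varepsilon}$$

*allows the firm to keep lost sales at or below $(1+\eta)\bar v$ with probability at least $1-\varepsilon$.*

For fixed $T$, polylogarithmic capacity therefore makes 99% of days nearly as good as the first-percentile loss without backup.

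### 5.2. Correlated Disruptions and Unprintable Parts

**COROLLARY 2 (Departures from Independence).**

*(i) Let $\xi$ record common shocks and the states of all unprintable suppliers. Suppose the printable suppliers are independent given $\xi$, and let $R(\xi)=\mathbb P(X\in W\mid\xi)$. With capacity $K$, the firm is unable to operate with probability at most*

$$\mathbb E\min\{1,\ 5e^{-K/\kappa}/R(\xi)\}.$$

*(ii) Let $X$ have an arbitrary law $Q$, and let $\mu$ be any product law with full support. Then*

$$\mathbb E_Q\,d(X)\le\kappa\left(2\,\mathrm{KL}(Q\,\|\,\mu)+\log\frac{20}{\mu(W)}\right).$$

He et al. (2025) show in their model that comonotonic shortfalls are the worst case for 3DP. Part (ii) addresses weak dependence in networks: each unit of relative entropy from independence adds at most $2\kappa$ to the bound on expected load.

## 6. Conclusion

Under independent disruptions, we have determined the worst-case order of the flexible capacity that a tiered supply network needs. For a given unaided reliability, network size enters only polylogarithmically when the number of tiers is fixed. It does not enter at all when the number of sources per item is also bounded.

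The worst-case bounds grow quickly with the number of tiers, and Theorem 3 shows that they must. For a particular firm, the exposure distribution and the usage probabilities in Theorem 4 will be more informative. We leave open whether a real-time policy can recover the factor $\log\lambda$, and how to choose orders, dedicated backups and 3DP capacity jointly at minimum cost.

## Appendix A: Omitted Proofs

### A.1. Background Results

We use two known facts.

**FACT 1 (Harsha et al. 2023, Theorem 1.1).** *Take an AND/OR formula of depth $k+1$ with at most $n'$ gates. Independently leave each variable free with probability $q$, and otherwise fix it to a uniform bit. For every integer $j\ge1$, the restricted function has decision-tree depth at least $j$ with probability at most $(q\lambda_0)^j$. Here $\lambda_0\ge1$ and*

$$\lambda_0=O\big(32^k(1+k^{-1}\log_2n')^k\big).$$

**FACT 2 (Binomial Tails).** *Let $U$ be the mean of $M$ independent Bernoulli$(p)$ variables. There are $A\ge1$ and $\delta_0>0$, depending only on $p$, such that whenever $0<\delta\le\delta_0$ and $\delta^2M\ge1$,*

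$$\mathbb P(U>p+\delta),\ \mathbb P(U<p-\delta)\le e^{-2},\qquad \mathbb P(U\ge p+3\delta),\ \mathbb P(U\le p-3\delta)\ge e^{-A\delta^2M}.$$

The upper bounds are Hoeffding's inequality. For the lower bounds, Stirling's formula gives $\mathbb P(U=u)\ge cM^{-1/2}\exp(-M(u-p)^2/(p(1-p)))$ at each possible value $u$. Sum this over the at least $\sqrt M/2$ values with $3\delta\le|u-p|\le4\delta$ on the relevant side of $p$.

We next construct the score used in Theorem 1. Let $f$ be the indicator of $W$, and write $y^{i\to a}$ for $y$ with coordinate $i$ set to $a$.

A *$t$-pair* $(X,Y)$ is obtained by drawing $X\sim\mu$ and then redrawing each coordinate from $\mu_i$ independently with probability $t$. Its law is symmetric in $X$ and $Y$. Write $\mathbb E_t$ for the corresponding expectation, and define

$$h_t(x)=\mathbb E_t[f(Y)\mid X=x].$$

This is positive for $t>0$.

**LEMMA 1 (A Smoothed Load).** *Let $\lambda$ be an exposure scale. Put $\rho=1/(e\lambda)$, $h=h_\rho$ and $\Phi=-\log h$. There are functions $G,\bar G\ge1$, each of $\mu$-mean at most 2, such that for all $x$,*

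$$\sum_i\alpha_i(x)\frac{[h(x^i)-h(x)]^+}{h(x)}\le\frac{\Phi(x)+\log G(x)}{\rho},\tag{3}$$

$$d(x)\le\Phi(x)+\log\bar G(x).\tag{4}$$

*Proof of Lemma 1.* Count the changed coordinates that are essential for $Y$ to lie in $W$:

$$J=f(Y)\,|\{i:\ Y_i\ne X_i,\ Y^i\notin W\}|.$$

Condition on $X=x$. The events $\{Y_i\ne x_i\}$ are independent, with probabilities $t\alpha_i(x)$. Let

$$D_i=\mathbb E_t[f(Y^{i\to1-x_i})-f(Y^{i\to x_i})\mid X=x].$$

Then

$$\partial_th_t(x)=\sum_i\alpha_i(x)D_i,\qquad h_t(x^i)-h_t(x)=(1-t)D_i.$$

The event $E_i=\{Y^{i\to1-x_i}\in W,\ Y^{i\to x_i}\notin W\}$ does not depend on $Y_i$. Hence $\mathbb E_t[J\mid x]=\sum_it\alpha_i(x)\mathbb P(E_i\mid x)$. Since $D_i^+\le\mathbb P(E_i\mid x)$, we obtain

$$\max\Big\{\partial_th_t(x),\ \sum_i\alpha_i(x)[h_t(x^i)-h_t(x)]^+\Big\}\le\frac{\mathbb E_t[J\mid x]}{t}.\tag{5}$$

For $z\ge1$, take $t=e^{-z}/\lambda$ and define

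$$\Phi_z=-\log h_t,\qquad G_z(x)=\mathbb E_t[e^{zJ}\mid x]\ge1.$$

By symmetry, given $Y$ the events $\{X_i\ne Y_i\}$ are independent, with probabilities $t\alpha_i(Y)$. Therefore

$$\mathbb E\,G_z(X)\le\mathbb E\exp\big((e^z-1)\,t\,S(Y)\big)\le\mathbb E\,e^{S(Y)/\lambda}\le2.$$

Apply Jensen's inequality conditionally on $\{X=x,\ Y\in W\}$. Because $J=0$ when $Y\notin W$, this gives

$$\frac{\mathbb E_t[J\mid x]}{h_t(x)}\le\frac1z\log\frac{G_z(x)}{h_t(x)}=\frac{\Phi_z(x)+\log G_z(x)}{z}.\tag{6}$$

At $z=1$, inequalities (5) and (6) give (3) with $G=G_1$.

For (4), note that $\partial_z\Phi_z=t\,\partial_th_t/h_t$. By (5) and (6), this is at most $(\Phi_z+\log G_z)/z$. Hence

$$\partial_z\!\left(\frac{\Phi_z}{z}\right)\le\frac{\log G_z}{z^2}.$$

As $t\downarrow0$, we have $h_t(x)=(c_x+o(1))\,t^{d(x)}$ for some $c_x>0$. Thus $\Phi_z(x)/z\to d(x)$ as $z\to\infty$. Integrating over $[1,\infty)$ gives

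$$d(x)\le\Phi(x)+\int_1^\infty z^{-2}\log G_z(x)\,dz.$$

Since $z^{-2}dz$ is a probability measure on $[1,\infty)$, Jensen's inequality yields (4) with $\bar G=\int_1^\infty z^{-2}G_z\,dz$. This function is at least 1 and has mean at most 2. $\square$

### A.2. Proofs from Section 3.1

*Proof of Theorem 1.* Use the notation of Lemma 1. Since $\lambda\ge21>e^3$, we have $\rho\le e^{-4}$. Set

$$\Lambda=\rho^{-1/2},\qquad\theta=\frac{\rho\log\Lambda}{16},\qquad H=\theta K,\qquad\beta=\frac{H}{\log\Lambda}.$$

We will show that

$$R\,\mathbb P(d(X)\ge K)\le5e^{-H/2}.\tag{7}$$

This suffices, because $H/2=K\log(e\lambda)/(64e\lambda)$ and $64e<175$.

Inequality (7) is trivial for $H<2$, so assume $H\ge2$. Since $\log\Lambda\ge2$, we then have $\beta+1\le H$. Also, $\theta\le\theta\Lambda=\log\Lambda/(16\Lambda)\le1/4$.

**Step 1: A gradual boundary.** Define

$$g(x)=\big(\min\{\Lambda,\max\{1,\Phi(x)/H\}\}\big)^{-\beta}.$$

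Thus $g=1$ where $\Phi\le H$, and $g=e^{-H}$ where $\Phi\ge\Lambda H$. We claim that

$$\Gamma(x)\equiv\sum_i\alpha_i(x)[g(x^i)-g(x)]^+\le\frac\beta\rho\left(2g(x)+\frac{e^{-H}G(x)}{H}\right).\tag{8}$$

Let $u=\Phi(x)$. If $u\le H$, then $g(x)=1$ is maximal and $\Gamma(x)=0$.

Suppose $u>H$. Only coordinates with $\Delta\equiv u-\Phi(x^i)>0$ contribute to $\Gamma(x)$. For $0\le y\le u-H$, let $r(y)=(u/(u-y))^\beta$. Then $r(0)=1$ and

$$r'(y)=\frac\beta u\left(1+\frac{y}{u-y}\right)^{\beta+1}\le\frac\beta u\,e^{(\beta+1)y/H}\le\frac\beta u\,e^y.$$

By the definition of $g$, we have $g(x^i)/g(x)\le r(\min\{\Delta,u-H\})$. Consequently,

$$\frac{g(x^i)}{g(x)}-1\le\frac\beta u(e^\Delta-1)=\frac\beta u\cdot\frac{h(x^i)-h(x)}{h(x)}.$$

Summing over $i$ and using (3) and $u>H$ gives

$$\Gamma(x)\le\frac\beta\rho\,g(x)\left(1+\frac{\log G(x)}{H}\right).$$

Now (8) follows from $\log G\le H+e^{-H}G$ and $g\le1$.

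**Step 2: Interpolation.** Let $F(x)=\exp(\theta\min\{d(x),K\})$, which takes values in $[1,e^H]$. Define

$$\varphi(t)=\mathbb E_t[g(X)F(Y)].$$

The pairs $(X_i,Y_i)$ are independent across $i$. Each is a mixture, with weights $1-t$ and $t$, of an identical pair and an independent pair. Writing $\partial_ig(x)=g(x^{i\to1})-g(x^{i\to0})$ and differentiating one coordinate at a time gives

$$\varphi'(t)=-\sum_ip_i(1-p_i)\,\mathbb E_t[\partial_ig(X)\,\partial_iF(Y)].$$

Let $F_i(y)=\min\{F(y^{i\to0}),F(y^{i\to1})\}$, so that $F_i\le F$. Flipping one coordinate changes $d$ by at most 1. Hence

$$|\partial_iF|\le(e^\theta-1)F_i\le2\theta F_i.$$

Averaging over $X_i$ alone gives the identity

$$p_i(1-p_i)\,|\partial_ig(X)|=\mathbb E\big[\alpha_i(X)[g(X^i)-g(X)]^+\ \big|\ X_{-i}\big].$$

The bit $X_i$ is independent of $(X_{-i},Y_{-i})$, and $F_i(Y)$ depends only on $Y_{-i}$. Therefore

$$\varphi'(t)\le2\theta\,\mathbb E_t[\Gamma(X)F(Y)]\le\frac{2\theta\beta}{\rho}\left(2\varphi(t)+\frac2H\right)\le\frac H4\left(\varphi(t)+\frac12\right).$$

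The second inequality uses (8), $F\le e^H$ and $\mathbb EG\le2$. The third uses $H\ge2$ and $4\theta\beta/\rho=H/4$. Integrating,

$$\varphi(1)\le e^{H/4}\left(\varphi(0)+\tfrac12\right).\tag{9}$$

**Step 3: The endpoints.** Where $\Phi\ge\Lambda H$, we have $gF\le1$. Elsewhere, (4) gives

$$gF\le e^{\theta\Lambda H}\bar G^{\,\theta}\le e^{H/4}\bar G.$$

Thus $\varphi(0)=\mathbb E[gF]\le1+2e^{H/4}$, and (9) gives $\varphi(1)\le4e^{H/2}$.

On the other hand, $\mathbb Eh=R$ and $h\le1$, so

$$\mathbb Eg\ge\mathbb P(h(X)\ge e^{-H})\ge R-e^{-H}.$$

Hence

$$(R-e^{-H})\,e^H\,\mathbb P(d(X)\ge K)\le\mathbb Eg\cdot\mathbb EF=\varphi(1)\le4e^{H/2}.$$

It follows that $R\,\mathbb P(d(X)\ge K)\le4e^{-H/2}+e^{-H}$, which proves (7). $\square$

*Proof of Proposition 1.*

**Part (i).** Call a set of suppliers a *cut* if the firm cannot operate when all of them are down.

If a tier-$t$ item is unavailable, some set of at most $m^{T-t+1}$ down suppliers already forces this. The claim follows by backward induction on $t$, because each of the item's at most $m$ suppliers is either down or lacks an item from the next tier. So every minimal cut has at most $w=m^T$ members. Fixing some suppliers preserves this property.

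Generate a state by visiting the suppliers in a uniformly random order. If some minimal cut contains $i$ and all its other members have already been set to 0, then *force* $x_i=1$. Otherwise, draw $x_i$ from $\mu_i$.

Fix $y\in W$ and an order. Every coordinate that is forced along the way to $y$ equals 1 in $y$. So the probability of generating $y$ is

$$\mu(y)\prod_{i\text{ forced}}(1-p_i)^{-1}\ge\mu(y)\exp\Big(\sum_{i\text{ forced}}p_i\Big).$$

If $y^i\notin W$, then $i$ is the only up member of some minimal cut. It comes last in that cut, and hence is forced, with probability at least $1/w$. By Jensen's inequality over the order, $y$ is generated with probability at least $\mu(y)e^{S(y)/w}$.

These probabilities sum to at most 1 over $y\in W$. Since $S=0$ off $W$, we get $\mathbb Ee^{S(X)/w}\le2$.

**Part (ii).** Unrolling the production rules writes $f$ as an AND/OR formula of depth $2T$ with $n^{O(T)}$ gates. Fact 1 therefore applies with $\lambda_0=O_T((\log n)^{2T-1})$. It applies equally after any variables are fixed.

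We reduce to uniform bits by symmetrization. Draw $Y,Y'\sim\mu$ independently, and put

$$B=\{i:Y_i\ne Y_i'\},\qquad\sigma=f(Y)\,|\{i\in B:Y^i\notin W\}|.$$

Then $\mathbb E[\sigma\mid Y]=S(Y)$. Given $B$ and the values of $Y$ outside $B$, the values of $Y$ on $B$ are independent uniform bits.

Leave each coordinate of $B$ free independently with probability $q=1/(4\lambda_0)$, and fix all other coordinates according to $Y$. Let $D$ be the decision-tree depth of the restricted function. By Fact 1, $\mathbb P(D\ge j)\le4^{-j}$.

On input $Y$, a decision tree must query every free coordinate counted by $\sigma$. Given $(Y,Y')$, the number of these coordinates is Binomial$(\sigma,q)$. Therefore

$$\mathbb E(1+q)^\sigma\le\mathbb E\,2^D\le1+\sum_{j\ge1}2^{j-1}4^{-j}=\frac32.$$

Since $1+q\ge e^{q/2}$, Jensen's inequality gives $\mathbb Ee^{qS(Y)/2}\le3/2$. Thus $8\lambda_0$ is an exposure scale. $\square$

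*Proof of Theorem 2.* Theorem 1 gives

$$K_\varepsilon\le\frac{175\lambda}{\log\lambda}\log\frac5{R\varepsilon}.$$

For part (i), take $\lambda=\max\{21,m^T\}$. For part (ii), take $\lambda=\max\{21,C_T\}(\log n)^{2T-1}$, so that $\log\lambda\ge\log\log n$. $\square$

### A.3. Proofs from Section 3.2

We first build networks that detect a small change in the fraction of disrupted suppliers. They must fail in *every* state above a threshold, so that no choice of a few repairs can help.

**LEMMA 2 (Threshold Networks).** *Fix $p$ and $T$, and let $b$ be a sufficiently large integer. Suppose that $M\ge3$, that $p/2\le u_0<u_1=u_0+\delta\le(1+p)/2$, and that*

$$\min\{\delta b(b/2)^{2T-2},\ b/2\}\ge\log(100M).\tag{10}$$

*Let $\pi$ be any distribution on states of $M$ suppliers in which the down fraction is at most $u_0$. There is a $T$-tier network, with these $M$ suppliers in tier $T$ and all other suppliers always up, such that:*

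*(a) it has at most $Me^{Cb}$ nodes, where $C=C(p,T)$, and each tier-$T$ item has at most $b$ suppliers;*

*(b) it operates with $\pi$-probability at least $3/4$;*

*(c) it operates in no state with down fraction at least $u_1$.*

*Proof of Lemma 2.* We construct a random formula. A level-1 gate is the OR of $b$ suppliers sampled uniformly with replacement. For $2\le k\le2T-1$, a level-$k$ gate combines $N_k$ independent copies of a level-$(k-1)$ gate. It uses AND when $k$ is even and OR when $k$ is odd. OR gates are items, and AND gates are always-up suppliers.

Fix a state with down fraction $u$. Let $e^{-\ell_k(u)}$ be the probability that a level-$k$ gate is false when $k$ is odd, or true when $k$ is even. With $\psi(\ell)=-\log(1-e^{-\ell})$, we have

$$\ell_1(u)=b\log(1/u),\qquad\ell_{k+1}(u)=N_{k+1}\,\psi(\ell_k(u)).$$

Choose $N_{k+1}=\lceil b/\psi(\ell_k(u_0))\rceil$. For large $b$, we have $1\le\ell_1(u_0)\le b\log(2/p)$. Also, $e^{-\ell}\le\psi(\ell)\le1$ for $\ell\ge1$. By induction, $b\le\ell_k(u_0)\le b+1$ and $N_k\le e^{O(b)}$ for $k\ge2$.

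Let $\Delta_k=|\ell_k(u_1)-\ell_k(u_0)|$. Then $\Delta_1\ge b\delta$. The function

$$e^\ell\psi(\ell)=\sum_{j\ge1}e^{-(j-1)\ell}/j$$

is decreasing. Hence the ratio $\ell_{k+1}(u_1)/\ell_{k+1}(u_0)$ is either at least $e^{\Delta_k}$ or at most $e^{-\Delta_k}$. In both cases,

$$\Delta_{k+1}\ge b(1-e^{-\Delta_k})\ge(b/2)\min\{\Delta_k,1\}.$$

By induction and (10), $\Delta_{2T-1}\ge\log(100M)$.

Let $a(u)$ be the probability that a level-$(2T-1)$ gate is false. It is nondecreasing in $u$, so $a(u_1)\ge100M\,a(u_0)$. Take $\lceil M/a(u_1)\rceil$ independent such gates as the tier-1 items. Since $a(u_1)\ge a(u_0)\ge e^{-O(b)}$, property (a) holds.

A fixed state with $u\ge u_1$ operates with probability at most $e^{-M}$. By a union bound over states, (c) fails with probability at most $(2/e)^M<1/2$.

A fixed state with $u\le u_0$ fails to operate with probability at most $2M\,a(u_0)/a(u_1)\le1/50$. By Markov's inequality, (b) fails with probability at most $4/50$.

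Some realization therefore satisfies all three properties. $\square$

*Proof of Theorem 3.* Let $A$ be as in Fact 2. Set $\varepsilon_0=e^{-4A}$ and

$$L=\max\{\log(1/R),\log(1/\varepsilon)\}\ge4A.$$

Suppose $b$ is a large integer with $L=O(b)$. Define

$$\delta=\frac{T4^T\log b}{b^{2T-1}},\qquad M=\left\lceil\frac{L}{4A\delta^2}\right\rceil.$$

For large $b$, we have $1\le\delta^2M\le L/(2A)$ and $100M\le b^{4T}$. Since $\delta b(b/2)^{2T-2}=4T\log b$, condition (10) holds.

Give the $M$ tier-$T$ suppliers disruption probability $p$, and let $U$ be their down fraction. Apply Lemma 2 with $\pi=\mu(\cdot\mid U\le u_0)$, choosing $u_0$ as follows.

- **Case $L=\log(1/\varepsilon)$.** Take $u_0=p+\delta$. The unaided reliability is at least $\frac34(1-e^{-2})>0.64$. With probability at least $e^{-L/2}>\varepsilon$, we have $U\ge p+3\delta=u_1+\delta$.
- **Case $L=\log(1/R)$.** Take $u_0=p-3\delta$. The unaided reliability is at least $\frac34e^{-L/2}\ge2R$. With probability at least $1-e^{-2}>\varepsilon$, we have $U\ge p-\delta=u_1+\delta$.

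In both cases, the unaided reliability is at least $1.2R$. By property (c), a state with $U\ge u_1+\delta$ needs more than $\delta M$ repairs. Therefore

$$K_\varepsilon\ge\delta M\ge\frac{L}{4A\delta}\ge\frac{1}{8A\delta}\log\frac1{R\varepsilon}.\tag{11}$$

**Part (i).** Use the one-tier construction with $b=w$, noting that $L\le w$. Each item has at most $m^T$ suppliers. Replace each item by a tree of $T$ tiers with branching at most $m$, whose intermediate suppliers are always up and each need one item. The operating set is unchanged. Now (11), with $\delta=4\log w/w$, gives the claim.

**Part (ii).** Take $b=\lfloor\log n/(2C)\rfloor$, where $C$ is the constant in Lemma 2. Then $L\le\log n=O(b)$, and the network has at most $b^{4T}\sqrt n$ nodes.

To make all disruption probabilities equal to $p$, replace each always-up supplier by $O_p(\log n)$ parallel copies, each down with probability $p$. Use enough copies that, with probability at least $0.9$, every group has an up member. This event is independent of tier $T$, so the unaided reliability remains at least $R$. The load $d$ cannot decrease, and there are at most $n$ nodes when $n$ is large. Inequality (11) gives the claim. $\square$

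*Proof of Proposition 2.* Let $K=K_\varepsilon$. There are at most $(N+1)^K$ sets of at most $K$ suppliers. For one such set $B$, turning on all of $B$ makes the firm operate with probability at least $\frac12(N+1)^{-K}$.

That event depends only on coordinates outside $B$. Independently, all of $B$ is up with probability at least $2^{-K}$. Hence $R\ge\frac12(2N+2)^{-K}$, and the claim follows by taking logarithms. $\square$

*Proof of Proposition 3.* For large $m$, take $k=\lfloor p^{-m}/2\rfloor$ items, each with its own $m$ suppliers. Then $n=k(m+1)$, so $k=\Theta(n/\log n)$. A union bound gives $R\ge1/2$.

With at most $k/2$ dedicated backups, at least $k/2$ items remain unprotected. The firm then fails with probability at least

$$1-e^{-kp^m/2}\ge1-e^{-1/8}>0.1.\qquad\square$$

### A.4. Proofs from Section 4

*Proof of Theorem 4.*

**Part (i).** Fix the order, and suppose $Z\sim\nu$ just before supplier $i$ is visited. The bit $X_i$ has not been read, so it is independent of $Z$.

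Condition on $Z_{-i}$. If both values of $Z_i$ give a state in $W$, the conditional law under $\nu$ is $\mu_i$, and the update draws from $\mu_i$. Otherwise, only the value 1 is allowed, and the update keeps it. So every step preserves $\nu$.

At the end, $Z$ differs from $X$ exactly at the replaced suppliers.

**Part (ii).** Supplier $i$ is replaced exactly when $X_i=0$ and $Z^i\notin W$ at its visit. This has probability

$$p_i\,\nu\{z:z^i\notin W\}=p_i(1-p_i)I_i/R.$$

Summing over $i$ gives $\mathbb E_\nu S$. By (2), $\mathbb E_\nu e^{S/\lambda}\le2/R$. Jensen's inequality then gives $\mathbb E_\nu S\le\lambda\log(2/R)$.

**Part (iii).** Let $Z^{(k)}$ be the state after $k$ steps, and let $N'=\lceil N/2\rceil$. At step $k\le N'$, the next supplier is uniform among at least $N/2$ unvisited ones. Given the past, the probability $a_k$ of printing at this step therefore satisfies

$$a_k\le2S(Z^{(k-1)})/N.$$

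Thus $\sum_{k\le N'}a_k\le2\bar S$, where $\bar S$ is the average of $S(Z^{(k-1)})$ over these steps. Each of these states has law $\nu$. By convexity, $\mathbb Ee^{\bar S/\lambda}\le2/R$, and so

$$\mathbb P\Big(\sum_{k\le N'}a_k\ge K/8\Big)\le\frac2R\,e^{-K/(16\lambda)}.$$

Let $P$ be the number of suppliers replaced in these steps. A Bernoulli$(a)$ variable has exponential moment at most $e^{(e-1)a}$. Iterated conditioning gives $\mathbb E\exp(P-(e-1)\sum_{k\le N'}a_k)\le1$. Hence

$$\mathbb P\Big(P\ge K/2,\ \sum_{k\le N'}a_k<K/8\Big)\le e^{-K/4}.$$

Together, these bounds give $\mathbb P(P\ge K/2)\le(3/R)e^{-K/(16\lambda)}$.

For every fixed order, $Z^{(N')}$ has law $\nu$ and is independent of the unread bits of $X$. In particular, it is independent of the order. The last $N-N'$ steps therefore have the same law as the first $N-N'$ steps, and their load obeys the same bound. A union bound over the two halves completes the proof. $\square$

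### A.5. Proofs from Section 5

*Proof of Corollary 1.* Let $L=\log\frac{12}{R_0\varepsilon}$ and $\tau=\eta\bar v/L$. Form a random set $\mathcal P$ of products by including each product $k$ independently with probability $1-e^{-v_k/\tau}$.

Let $W_{\mathcal P}$ be the set of states in which all products in $\mathcal P$ are available. Proposition 1 applies to every $W_{\mathcal P}$. For fixed $x$, we have $\mathbb P(x\in W_{\mathcal P})=e^{-V(x)/\tau}$. Therefore

$$\zeta\equiv\mathbb E\,\mu(W_{\mathcal P})=\mathbb Ee^{-V(X)/\tau}\ge R_0e^{-L/\eta}.$$

Draw $\mathcal P$ and $Y\sim\mu$ independently, and condition on $Y\in W_{\mathcal P}$. Run Algorithm 1 for $W_{\mathcal P}$ with reference state $Y$. By Theorem 4(i), the output $Z$ has the same law as $Y$, namely $\mu(x)e^{-V(x)/\tau}/\zeta$. Thus

$$\mathbb P\big(V(Z)>(1+\eta)\bar v\big)\le\frac{e^{-(1+1/\eta)L}}{\zeta}\le\frac{\varepsilon}{12}.$$

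The conditioning reweights the law of $\mathcal P$ by $\mu(W_{\mathcal P})/\zeta$. Averaging Theorem 4(iii) under this law shows that the load reaches $K$ with probability at most

$$\frac6\zeta\,e^{-(1+1/\eta)L}\le\frac\varepsilon2.$$

The two failure probabilities sum to less than $\varepsilon$. $\square$

*Proof of Corollary 2.*

**Part (i).** Condition on $\xi$. Fix all unprintable suppliers and all suppliers whose conditional state is deterministic. If $R(\xi)>0$, apply Proposition 1 and Theorem 1 to the remaining coordinates. If $R(\xi)=0$, use the bound 1. Then average over $\xi$.

**Part (ii).** Put $R=\mu(W)$. Theorem 1 gives

$$\mathbb E_\mu e^{d/(2\kappa)}\le\int_0^\infty\min\left\{1,\frac{5}{Ru^2}\right\}du=\sqrt{20/R}.$$

The variational inequality for relative entropy states that $\mathbb E_Q\phi\le\mathrm{KL}(Q\|\mu)+\log\mathbb E_\mu e^\phi$ for every function $\phi$. Taking $\phi=d/(2\kappa)$ proves the claim. $\square$
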